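# A Short Proof of the Bayesian Lower Bound for Observation Selection in Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a few variables of a graphical model are revealed, the error in predicting the others is hard to compute. Wang, Fisher and Liu (2016) bounded it from below by the trace of an inverse information matrix, through a discrete analogue of the van Trees inequality. In this paper, we prove their theorem, for all subsets at once, by averaging the secant slopes of a straight line and then expanding a square. The only inequality used is that a square is nonnegative. The proof also shows that the information matrix is invertible and gives the exact gap in the bound. It carries over to continuous models with nuisance parameters.

## 1 INTRODUCTION

We study the following prediction problem. A vector $\theta=[\theta_1,\dots,\theta_n]$ is drawn from a posterior $p(\theta\mid X)$, its coordinates in a set $C\subsetneq[n]$ are revealed, and those in $\neg C=[n]\setminus C$ must be estimated. How small can the mean squared error be?

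The answer decides which variables are worth observing, for instance in crowdsourcing or in labeling a network, but it is generally intractable. Wang et al. (2016) replace it with a lower bound,

$$\mathbb E_{\theta|X}\|\hat\theta_{\neg C}-\theta_{\neg C}\|^2\ \ge\ \mathrm{tr}(Q[\neg C]^{-1}),\tag{1}$$

valid for every estimator $\hat\theta_{\neg C}(\theta_C,X)$. Here $Q[\neg C]$ is a principal submatrix of one matrix $Q$ that does not depend on $C$. For smooth densities, they deduce (1) from the van Trees inequality (their Proposition 1). Their main theorem (their Proposition 3) constructs such a $Q$ for variables with finitely many values.

**Contribution** We give a shorter and more elementary proof of this theorem, with the same hypotheses and the same $Q$. We observe that pairing a function with the $i$-th discrete score averages its secant slopes in the $i$-th coordinate. The estimation error is a straight line in each unobserved coordinate, so all of these slopes are equal. This replaces the three moment calculations of the original proof. We also need no matrix Cauchy–Schwarz inequality, no reduction from general $C$ to $C=\emptyset$, and no convexity of the trace of the inverse.

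**Related Work** The discrete scores and their biorthogonality to the error, which we derive differently, are due to Wang et al. (2016). We know of no other published proof of their theorem. It fits the general class of bounds of Weinstein & Weiss (1988); see Weinstein & Weinstein (2014) for vector forms. Our closing step is the classical Pythagorean argument for information bounds (e.g., Lenstra, 2005; Krishnan, 2025). Integrating by parts along a coordinate is the standard route to the van Trees inequality (Van Trees, 1968; Gill & Levit, 1995; Gassiat & Stoltz, 2024), and difference operators play that role on the integers (e.g., Ernst et al., 2019). The secant slope identity is the counterpart for the scores considered here.

**Outline** Section 2 fixes notation and reviews the existing arguments. Section 3 contains the whole proof. Section 4 treats continuous variables, Section 5 applies the gap formula to Ising models, and Section 6 concludes.

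## 2 BACKGROUND

We define the information matrix in Section 2.1. Section 2.2 is for comparison only, and no proof depends on it.

### 2.1 DISCRETE INFORMATION MATRIX

The data $X$ are fixed throughout, so we drop them from the notation and write $\mathbb E$ for $\mathbb E_{\theta|X}$. Let $a_1,\dots,a_d$ be distinct reals, with $d\ge2$, and let $p(\theta)>0$ on $\{a_1,\dots,a_d\}^n$. Let $a^*$ be any solution of

$$\sum_{k=1}^d\frac1{a_k-a^*}=0.\tag{2}$$

There is one between each two consecutive values. The scores and information matrix of Wang et al. (2016) are

$$s_i(\theta)=\frac1{d\,(\theta_i-a^*)\,p(\theta_i\mid\theta_{\neg i})},\qquad Q=\mathbb E[ss^\top].\tag{3}$$

We write $\delta=\theta_{\neg C}-\hat\theta_{\neg C}(\theta_C)$ for the error, and $e_i$, $i\in\neg C$, for the standard basis of $\mathbb R^{\neg C}$.

The proofs treat deterministic estimators. For a randomized one, fix its independent random seed and average the result over the seed. This is legitimate because every term of (4) below is nonnegative.

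### 2.2 EXISTING ARGUMENTS

The original proof has three ingredients.

(a) For $C=\emptyset$, it quotes the matrix inequality $\mathbb E[\delta\delta^\top]\succeq\mathbb E[\delta s^\top]\,Q^{-1}\,\mathbb E[s\delta^\top]$, which presupposes that $Q$ is invertible.

(b) It evaluates $\mathbb E[s_i]$, $\mathbb E[\theta_is_i]$ and $\mathbb E[\theta_js_i]$, $j\ne i$, by three separate sums over the joint state space.

(c) For general $C$, it applies the first case to the law of $\theta_{\neg C}$ given $\theta_C$.

Step (c) produces the bound $\mathbb E\,\mathrm{tr}(M^{-1})$, where $M=\mathbb E[s_{\neg C}s_{\neg C}^\top\mid\theta_C]$. This matrix is random, and only its mean is $Q[\neg C]$. Reaching (1) therefore takes a further step, left implicit there: Jensen's inequality for the convex function $M\mapsto\mathrm{tr}(M^{-1})$.

One can avoid (c) by quoting the vector Weinstein–Weiss bound with $\theta_C$ as the data. That bound rests on (a), and applying it still requires the zero-mean condition, the cross moments and invertibility to be checked.

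## 3 SECANT SLOPES AND THE LOWER BOUND

We prove (1) in the form of an identity. The case $C=\emptyset$ gives part (i) of Proposition 3 of Wang et al. (2016), and general $C$ gives part (ii).

**Proposition 1.** *In the setting of Section 2.1, for any $C\subsetneq[n]$, the matrix $Q[\neg C]$ is invertible, and every estimator satisfies*

$$\mathbb E\|\delta\|^2=\mathrm{tr}(Q[\neg C]^{-1})+\mathbb E\big\|\delta-Q[\neg C]^{-1}s_{\neg C}\big\|^2.\tag{4}$$

*In particular, (1) holds.*

*Proof.* Fix $i\in\neg C$ and $\theta_{\neg i}$, and let $\delta(t)$ be the error with $\theta_i$ replaced by a real number $t$. The estimator does not see $\theta_i$, so $\delta(t)$ is a straight line with slope $e_i$. By (3) and then (2),

$$\mathbb E[\delta s_i\mid\theta_{\neg i}]=\frac1d\sum_{k=1}^d\frac{\delta(a_k)}{a_k-a^*}=\frac1d\sum_{k=1}^d\frac{\delta(a_k)-\delta(a^*)}{a_k-a^*}=e_i .$$

Thus $\mathbb E[\delta s_i]=e_i$ for all $i\in\neg C$. Since the $e_i$ are linearly independent, so are these random variables $s_i$, and their Gram matrix $Q[\neg C]$ has an inverse $\Sigma$. Using $\mathbb E[\delta s_{\neg C}^\top]=I$,

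$$\mathbb E\|\delta-\Sigma s_{\neg C}\|^2=\mathbb E\|\delta\|^2-2\,\mathrm{tr}(\Sigma)+\mathrm{tr}(\Sigma\,Q[\neg C]\,\Sigma)=\mathbb E\|\delta\|^2-\mathrm{tr}(\Sigma).\qquad\square$$

**Remark** The proof explains the choice of $a^*$. Equation (2) is exactly what allows the value at $a^*$ to be subtracted from every numerator, which turns each term into a secant slope. The estimator may depend on $\theta_C$ in any way, because only unobserved coordinates are ever varied.

## 4 EXTENSION TO CONTINUOUS VARIABLES

Replacing secant slopes with the usual integration by parts proves the continuous bound too, without quoting the van Trees inequality.

Let $z=[\theta,\eta]$, where $\eta$ is a possibly empty nuisance parameter. We use the following standard regularity conditions. The density $p(z)$, extended by zero outside its support, is locally absolutely continuous on almost every line parallel to an axis. The score $s=-\nabla\log p$ has finite second moments, and $H=\mathbb E[ss^\top]$ is invertible.

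Wang et al. (2016) write $H$ as $-\mathbb E[\nabla^2\log p]$. Since $-\nabla^2\log p=ss^\top-\nabla^2p/p$, the two forms agree under the usual condition for the Hessian form, $\int_{p>0}\nabla^2p=0$.

**Proposition 2.** *Under these conditions, let*

$$Q=H_{\theta\theta}-H_{\theta\eta}H_{\eta\eta}^{-1}H_{\eta\theta},\qquad r=s_\theta-H_{\theta\eta}H_{\eta\eta}^{-1}s_\eta,$$

*with $Q=H$ and $r=s$ if $\eta$ is empty. Then (4) holds with $r$ in place of $s$, and hence so does (1).*

*Proof.* Expanding gives $\mathbb E[rr^\top]=Q$, which is positive definite because $H$ is. If the risk is infinite, so are both sides of (4). Assume it is finite.

Let $z_j$ be a coordinate of $\theta_{\neg C}$ or of $\eta$. Both $\delta p$ and $\partial_j(\delta p)=(\partial_j\delta-\delta s_j)p$ are integrable, so the latter integrates to zero on almost every line in direction $j$. Hence $\mathbb E[\delta s_j]=\partial_j\delta$, which is $e_j$ for a coordinate of $\theta_{\neg C}$ and $0$ for a coordinate of $\eta$. It follows that $\mathbb E[\delta r_{\neg C}^\top]=I$, and the last display in the proof of Proposition 1 applies to $r$. □

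## 5 APPLICATION TO ISING MODELS

Wang et al. (2016) measure the tightness of (1) numerically on models of the form

$$p(\theta)\propto\exp\Big[\sum_{i<j}J_{ij}\theta_i\theta_j+\sum_ih_i\theta_i\Big],\qquad\theta\in\{-1,+1\}^n,$$

where $J$ is symmetric with zero diagonal. Identity (4) lets us decide when the bound is attained. Call $i$ and $j$ neighbors if $J_{ij}\ne0$.

**Proposition 3.** *For $C=\emptyset$, the minimum risk equals $\mathrm{tr}(Q^{-1})$ if and only if every node has at most one neighbor, and $h_i=0$ at every node that has one.*

*Proof.* Here $a^*=0$ and $p(\theta_i\mid\theta_{\neg i})=(1+\theta_im_i)/2$, where $m_i=\tanh(h_i+\sum_jJ_{ij}\theta_j)$ is the conditional mean of $\theta_i$. Therefore

$$s_i=\frac1{\theta_i+m_i}=\frac{\theta_i-m_i}{1-m_i^2}.$$

The optimal estimator has error $\delta=\theta-\mathbb E\theta$, and by (4) it attains the bound exactly when $s=Q\delta$.

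Suppose $s=Q\delta$. Comparing $s_i$ at $\theta_i=\pm1$ gives $1/(1-m_i^2)=Q_{ii}$, so $(h_i+\sum_jJ_{ij}\theta_j)^2$ is constant. Its coefficients on the monomials $\theta_j$ and $\theta_j\theta_k$, $j\ne k$, must vanish. Thus $h_iJ_{ij}=0$ and $J_{ij}J_{ik}=0$, which is the stated condition.

Conversely, under that condition each $m_i$ is either constant or equal to $\theta_j\tanh J_{ij}$ for one $j$. Then $s$ is affine in $\theta$ with mean zero, so $s=A\delta$ for some matrix $A$. Finally, $Q=A\,\mathbb E[\delta s^\top]=A$. □

## 6 CONCLUSION

The discrete scores of Wang et al. (2016) average secant slopes, and the error of any estimator has constant slope in each unobserved coordinate. These two facts and the expansion of one square prove their lower bound for every subset, together with the invertibility of the information matrix and a formula for the gap.
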